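# CONVERGENCE OF THE STOCHASTIC GRADIENT METHOD TO LOCAL MINIMA FOR $C^{1,1}$ PROBLEMS WITH A ŁOJASIEWICZ INEQUALITY

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider minimization problems with $C^{1,1}$ data and qualified constraints whose stationary points satisfy the two-sided Łojasiewicz inequality with exponent $1/2$. We prove that bounded runs of the projected stochastic gradient method, with nondegenerate noise and regularly decreasing steps $\gamma_k$, converge almost surely to a local minimum whenever $k\gamma_k\to\infty$ and $k\gamma_k=o(\log\log k)$. Second derivatives, strict complementarity, isolated stationary points and genericity are not required. In particular, every quadratic program on a polytope is covered. Both restrictions on the steps are sharp. The assertion fails if $k\gamma_k$ is bounded. It also fails, for a noise depending on the iterate and on $k$, if $k\gamma_k\geqslant \mathrm{const}\cdot\log\log k$.

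*Keywords:* nonlinear programming, $C^{1,1}$ functions, second order conditions, stochastic gradient method, saddle points

*MSC 2020:* 90C30, 90C15, 62L20

## 1. Introduction

Second order necessary conditions distinguish minima from other stationary points, and they also explain why iterative methods are not trapped at the latter. For smooth functions, Pemantle [19] and Brandière and Duflo [4] showed that a stochastic gradient method does not converge to a point where the Hessian has a negative eigenvalue. For $C^{1,1}$ functions, i.e., functions with a locally Lipschitz gradient, necessary conditions were given by Hiriart-Urruty, Strodiot and Nguyen [12] and, in a sharper form, by Liu and Křížek [16].

We ask whether the stochastic gradient method respects these conditions too. We work under the Łojasiewicz inequality (1.4). Under this inequality and linear independence of the active constraints, the condition of [16], taken on the critical cone, characterizes local minima (see Section 2). The answer depends on the steps, with two sharp thresholds (see Sections 4 and 5).

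Let $E_n$ be the Euclidean $n$-space and $B(x,r)$ a closed ball. We consider the problem

$$\text{minimize } f(x)\quad\text{over all } x\in R, \tag{1.1}$$

where $R\subset E_n$ is nonempty and closed and $f$ is locally Lipschitz on $E_n$. Let $\partial f$ be the Clarke subdifferential, $N_R$ the limiting normal cone, and $\partial_Rf=\partial f+N_R$. A point $x\in R$ is *stationary* if $0\in\partial_Rf(x)$. We assume:

**(A1)** For every ball $B$ there is $\kappa\geqslant0$ such that, for all $x,y\in R\cap B$, $p\in\partial f(x)$ and $\nu\in N_R(x)$,
$$f(y)\geqslant f(x)+p^T(y-x)-\tfrac\kappa2\|y-x\|^2,\qquad \nu^T(y-x)\leqslant\tfrac\kappa2\|\nu\|\,\|y-x\|^2 .$$

The first inequality holds for $f\in C^{1,1}$ and for nonsmooth weakly convex $f$. The second holds for convex $R$. It also holds for

$$R=\{x\mid g_j(x)\leqslant0,\ j\in J;\ \ h_i(x)=0,\ i\in I\} \tag{1.2}$$

with finitely many $C^{1,1}$ constraints satisfying the Mangasarian–Fromovitz qualification on $R$. Indeed, $\nu$ is then a combination of the active gradients with multipliers of the usual signs [22, Theorem 6.14]. By compactness the multipliers are $O(\|\nu\|)$, and Taylor's estimate applies.

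The projected stochastic gradient method is

$$x_{k+1}\in P_R\big(x_k-\gamma_k(p_k+\xi_k)\big),\qquad p_k\in\partial f(x_k),\quad x_1\in R, \tag{1.3}$$

where $P_R$ gives the nearest points of $R$. For some filtration $(\mathcal F_k)$, the vectors $x_k,p_k$ are $\mathcal F_k$-measurable and $\xi_k$ is $\mathcal F_{k+1}$-measurable. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and assume:

**(A2)** For every ball $B$ there are $\sigma_0,\sigma_1>0$ such that, on $\{x_k\in B\}$,
$$\mathbb E_k\xi_k=0,\qquad \mathbb E_k\|\xi_k\|^2\leqslant\sigma_1^2,\qquad \mathbb E_k|d^T\xi_k|\geqslant\sigma_0\|d\|\quad\forall d\in E_n .$$

**(A3)** The steps $\gamma_k>0$ are deterministic, $c_k=k\gamma_k$ is nondecreasing, and $k^\alpha\gamma_k$ is nonincreasing for some $\alpha>1/2$. We put $c=\lim c_k\in(0,\infty]$.

A stationary point $\overline x$ is a *Łojasiewicz point with constant* $\mu>0$ if

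$$\|v\|^2\geqslant2\mu\,|f(x)-f(\overline x)|\qquad\text{for all } x\in R \text{ near }\overline x\text{ and all } v\in\partial_Rf(x). \tag{1.4}$$

This follows from the usual error bound assumptions (Remark 2.1), and it holds at every stationary point of every quadratic program.

The closest earlier results are those of Bianchi, Hachem and Schechtman [3] and of Davis, Drusvyatskiy and Jiang [7]; see also the recent work of Qiu, Ma, Milzarek and Zhang [21]. For nonsmooth problems they exclude *active strict saddles*. Such a point lies on a smooth manifold along which the criterion is at least $C^2$, with a direction of negative curvature, and off which it varies sharply. For (1.2) this essentially asks for $C^2$ data and strict complementarity. Convergence to local minima is deduced in [3, 7] for almost all linear perturbations of a definable weakly convex function. Without an active manifold, noiseless methods can fail [6, 18]. Without weak convexity, the stochastic method can fail as well [15]. The next example shows that noise alone is not enough even for $C^{1,1}$ functions. The phenomenon is Pemantle's touchpoint [20]; see also [13].

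**Example 1.1.** Let $R=E_1$ and $f(x)=\frac\mu2x|x|$. Then $0$ is a Łojasiewicz point with constant $\mu$ and is not a local minimum. Let the $\xi_k$ be independent random signs and let $2c\mu<1$. The products $\Pi_k=\prod_{j<k}(1-\mu\gamma_j)$ tend to $0$ and satisfy $\Pi_k\geqslant\mathrm{const}\cdot k^{-c\mu}$. Hence the martingale $m_k=\sum_{j<k}\gamma_j\xi_j/\Pi_{j+1}$ is bounded in $L^2$. For large $x_1$ the event $\sup_k|m_k|<x_1$ has positive probability, and on it $x_k=\Pi_k(x_1-m_k)\to0$.

Under (A1)–(A3) we prove the following.

1. Let $\alpha>2/3$ and $k\gamma_k=o(\log\log k)$. Almost surely, a bounded run whose stationary cluster points satisfy (1.4) with constants $\mu>1/(2c)$ converges to a local minimum (Theorem 4.2).
2. For all steps in (A3), a limit satisfying (1.4) with $\mu>1/(2c)$ lies almost surely in the closure of the set of local minima (Theorem 4.6).
3. If $\liminf k\gamma_k/\log\log k>0$, the closure cannot be omitted (Theorem 5.1).

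Inequality (1.4) neither implies nor follows from the hypotheses of [3, 7]. Our proof uses no invariant manifold. A run converging to a non-minimum traces a short path of small slope. At an earlier time, when the noise is larger, the iterates can be carried along this path and past its end, and this is too likely to fail at every attempt.

## 2. The generalized second order directional derivative at Łojasiewicz points

Following [16], for a $C^{1,1}$ function $\varphi$ let $\partial_*^2\varphi(\overline x)(d,d)$ be the set of all limits of
$$2t_i^{-2}\big(\varphi(\overline x+t_id)-\varphi(\overline x)-t_i\nabla\varphi(\overline x)^Td\big),\qquad t_i\to0^+ .$$

By (1.4), all stationary points near a Łojasiewicz point have the same value and are Łojasiewicz points with the same constant. Hence $f$ takes only countably many values at Łojasiewicz points.

**Remark 2.1.** Let (A1) hold. Suppose, as in Luo and Tseng [17], that $f$ is constant on the stationary points near $\overline x$, and that for $x\in R$ near $\overline x$ and $v\in\partial_Rf(x)$ there is a stationary $y$ with $\|x-y\|\leqslant C\|v\|$. For small $v$, (A1) at $x$ and at $y$ gives $|f(x)-f(y)|\leqslant\|v\|\|x-y\|+C'\|x-y\|^2$. So (1.4) holds (cf. [14]).

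The next lemma uses a standard argument from the theory of error bounds (cf. [2]).

**Lemma 2.2.** *Let $\overline x$ be a Łojasiewicz point with constant $\mu$, and let $f^*=f(\overline x)$. There is $r_0>0$ such that the following holds for $x\in R\cap B(\overline x,r_0)$.*

(i) *There is $z\in R$ with $f(z)\leqslant f^*$ and $\|z-x\|^2\leqslant4(f(x)-f^*)^+/\mu$.*

(ii) *If $x$ is in the closure of $R\cap\{f<f^*\}$ and $0<r\leqslant r_0$, there is $z\in R$ with $\|z-x\|=r$ and $f(z)\leqslant f^*-\mu r^2/2$.*

*Proof.* Put $\Theta=\operatorname{sign}(f-f^*)|f-f^*|^{1/2}$ and let $0<b<\sqrt{\mu/2}$. No $y\in R$ near $\overline x$ with $f(y)\neq f^*$ is a local minimum of $\Theta+b\|\cdot-x\|$ on $R$. Otherwise Fermat's rule would give $v\in\partial_Rf(y)$ with $\|v\|\leqslant2b|f(y)-f^*|^{1/2}$, contrary to (1.4).

For (i), take $b=\sqrt\mu/2$ and let $z$ minimize $\Theta^++b\|\cdot-x\|$ on $R$. Then $\|z-x\|\leqslant\Theta^+(x)/b$. So $z$ is near $\overline x$, and hence $f(z)\leqslant f^*$.

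For (ii), suppose first that $f(x)<f^*$, and let $z$ minimize $\Theta+b\|\cdot-x\|$ on $R\cap B(x,r)$. The minimal value is negative. So $\|z-x\|=r$ and $\Theta(z)\leqslant-br$. By compactness we may let $b\to\sqrt{\mu/2}$ and then pass to limits of such points $x$. $\square$

**Theorem 2.3.** *Let $R$ be given by (1.2) and let $f,g_j,h_i\in C^{1,1}$. Let $\overline x$ be a Łojasiewicz point with constant $\mu$ at which the active constraint gradients are linearly independent. Let $\mathcal L$ be the Lagrangian with the Kuhn–Tucker multipliers at $\overline x$, and let*
$$K=\{d\mid \nabla f(\overline x)^Td\leqslant0,\ \ \nabla g_j(\overline x)^Td\leqslant0\text{ for active } j,\ \ \nabla h_i(\overline x)^Td=0\text{ for all } i\}.$$
*Then $\overline x$ is a local minimum if and only if $L\geqslant0$ for all $d\in K$ and all $L\in\partial_*^2\mathcal L(\overline x)(d,d)$. Otherwise $L\leqslant-\mu$ for some unit $d\in K$ and some such $L$.*

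*Proof.* Since $\nabla\mathcal L(\overline x)=0$ and $\nabla \mathcal L$ is locally Lipschitz, we have, as in [16],
$$\mathcal L(\overline x+td')-\mathcal L(\overline x+td)=O(t^2\|d'-d\|) \tag{2.1}$$
for bounded $d,d'$ and small $t$.

Let $\overline x$ be a local minimum and $d\in K$. The implicit function theorem gives $x(t)=\overline x+td+o(t)$ with $h_i(x(t))=0$ and $g_j(x(t))=t\nabla g_j(\overline x)^Td$ for active $j$. The last quantity vanishes when the multiplier of $g_j$ is positive. Hence $\mathcal L(x(t))=f(x(t))\geqslant\mathcal L(\overline x)$ for small $t>0$, and (2.1) gives $L\geqslant0$.

If $\overline x$ is not a local minimum, Lemma 2.2 (ii) gives $z_i=\overline x+t_id_i\in R$ with $t_i\to0^+$, $\|d_i\|=1$ and $\mathcal L(z_i)\leqslant f(z_i)\leqslant\mathcal L(\overline x)-\mu t_i^2/2$. Along a subsequence, $d_i\to d\in K$ and the bounded second order quotients converge. By (2.1) their limit belongs to $\partial_*^2\mathcal L(\overline x)(d,d)$, and it is at most $-\mu$. $\square$

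The necessity part is known (cf. [11, 16]). The condition of [12] is not sufficient here: in Example 1.1 the generalized Hessian $[-\mu,\mu]$ contains positive numbers, whereas $\partial_*^2f(0)(-1,-1)=\{-\mu\}$.

## 3. Convergence of the iterates

In Sections 3 and 4 we assume (A1)–(A3). As in [5, 8], we measure progress by the Moreau envelope.

Fix a closed ball $B$ meeting $R$. Let $B_1,B_2$ be the concentric balls with radii larger by $1$ and $2$, and let $L_0$ bound the subgradients of $f$ on $B_2$. By (A1) there is $\rho$ such that
$$(v-v')^T(y-y')\geqslant-\rho\|y-y'\|^2 \tag{3.1}$$
whenever $y,y'\in R\cap B_2$, $v\in\partial_Rf(y)$, $v'\in\partial_Rf(y')$ and $\|v\|,\|v'\|\leqslant2L_0$. For $\eta>0$ with $2\eta L_0<1$ and $2\eta\rho\leqslant1$ put
$$e(x)=\min_{y\in R\cap B_1}\Big\{f(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad x\in E_n .$$
This function is continuous and bounded below. For $x\in R\cap B$, a minimizer $\hat x$ satisfies $f(\hat x)\leqslant f(x)$ and $\|\hat x-x\|\leqslant2\eta L_0<1$. Hence
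$$G(x):=(x-\hat x)/\eta\in\partial_Rf(\hat x),\qquad\|G(x)\|\leqslant2L_0 .$$
By (3.1), $\hat x$ is unique and $x\mapsto\hat x$ is $2$-Lipschitz. Also by (3.1), $G(x)=0$ if and only if $x$ is stationary, and in that case $e(x)=f(x)$.

**Lemma 3.1.** *There is $C_0$, independent of $\eta$, such that for $x,z\in R\cap B$, $p\in\partial f(x)$, $\gamma>0$, $\xi\in E_n$ and $x'\in P_R(x-\gamma(p+\xi))$,*
$$\|x'-\hat z\|^2\leqslant\big(1+C_0\gamma(1+\|\xi\|)\big)\|x-\hat z\|^2-2\gamma(G(z)+\xi)^T(x-\hat z)+C_0\gamma^2(1+\|\xi\|^2). \tag{3.2}$$

*Proof.* Put $w=x-\gamma(p+\xi)$ and $t=\|w-x\|$. Then $\|w-x'\|\leqslant t$, $\|x'-x\|\leqslant2t$, $w-x'\in N_R(x')$, and
$$\|x'-\hat z\|^2\leqslant\|w-\hat z\|^2+2(w-x')^T(\hat z-x').$$
If $t\leqslant1$, then $x'\in B_2$, and by (A1) the last term is at most $2\kappa t\|x-\hat z\|^2+8\kappa t^2$. If $t>1$, it is at most $2t(\|x-\hat z\|+2t)=O(t^2)$. It remains to expand $\|w-\hat z\|^2$ and to use $p^T(x-\hat z)\geqslant G(z)^T(x-\hat z)-\rho\|x-\hat z\|^2$, which follows from (3.1). $\square$

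Write $G_k=G(x_k)$. From now on $C$ denotes deterministic constants independent of the iteration indices. We have $e(x_{k+1})\leqslant f(\hat x_k)+\|x_{k+1}-\hat x_k\|^2/(2\eta)$. So (3.2) with $z=x=x_k$ gives, on $\{x_k\in B\}$,
$$e(x_{k+1})\leqslant e(x_k)+Y_k+Y_k', \tag{3.3}$$
where
$$Y_k=-\gamma_k\Big(1-\tfrac12C_0\eta(1+\|\xi_k\|)\Big)\|G_k\|^2-\gamma_k\xi_k^TG_k,\qquad Y_k'=\frac{C_0}{2\eta}\gamma_k^2(1+\|\xi_k\|^2).$$
With $\beta=1-\frac12C_0\eta(1+\sigma_1)$ we have
$$\mathbb E_kY_k\leqslant-\beta\gamma_k\|G_k\|^2,\qquad\mathbb E_kY_k^2\leqslant C\gamma_k^2\|G_k\|^2,\qquad\mathbb E_kY_k'\leqslant C\gamma_k^2 . \tag{3.4}$$
We take $\eta$ so small that $\beta>0$. Apply the supermartingale convergence theorem to the process stopped on leaving $B$. It shows that, almost surely on $\{x_k\in B\ \forall k\}$,
$$e(x_k)\text{ converges}\qquad\text{and}\qquad\sum_k\gamma_k\|G_k\|^2<\infty . \tag{3.5}$$

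Now fix $\mu>1/(2c)$, put $\mu'=\mu/(1+\eta\mu)$, and decrease $\eta$ so that $2c\mu'\beta>1$. We call a compact set $U\subset R\cap B$ *admissible* for the level $f^*$ if
$$2\mu'|e(x)-f^*|\leqslant\|G(x)\|^2\qquad\forall x\in U. \tag{3.6}$$
Since $e(x)=f(\hat x)+\frac\eta2\|G(x)\|^2$, small compact neighbourhoods in $R\cap B$ of a Łojasiewicz point $\overline x$ with constant $\mu$ are admissible for the level $f(\overline x)$. Fix an admissible $U$, put $Z_k=e(x_k)-f^*$, and let
$$A=\{x_k\in U\text{ for all large }k,\text{ and } Z_k\to0\}.$$

**Lemma 3.2.** *There is $M>0$ such that, almost surely on $A$, we have $Z_k\geqslant-M\gamma_k$ for all large $k$.*

*Proof.* We use a test function of Dubins and Savage [9]. For $b>0$ let $\Psi(z)=b/\max(b,-z)$, which is nondecreasing. For $u\geqslant b$ and real $t$,
$$\Psi(-u+t)\leqslant\frac bu+\frac{bt+t^2}{u^2}.$$
For $t\leqslant u-b$ this follows from $\frac1{u-t}=\frac1u+\frac t{u^2}+\frac{t^2}{u^2(u-t)}$. For larger $t$ the left side is constant and the right side increases. Consequently, for $s\geqslant0$,
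$$\Psi(-u+t+s)\leqslant\frac bu+\frac{bt+2t^2+3su}{u^2}.$$
Indeed, for $s\leqslant u$ we replace $t$ by $t+s$ above, and for $s>u$ the right side exceeds $1$.

Fix $k$ and take $b=M\gamma_k/2$. Let $j\geqslant k$, $x_j\in U$ and $u=-Z_j\geqslant b$. By (3.3), (3.4) and (3.6),
$$\mathbb E_j\Psi(Z_{j+1})-\Psi(Z_j)\leqslant u^{-2}\gamma_j\|G_j\|^2(-\beta b+C\gamma_j)\leqslant0,$$
provided $M\geqslant 2C/\beta$. So $\Psi(Z_j)$, stopped when $x_j\notin U$ or $Z_j>-b$, is a nonnegative supermartingale. It reaches $1$ on the event $A_k=\{x_j\in U\ \forall j\geqslant k,\ Z_j\to0\}$. Hence $\mathbb P(A_k\mid\mathcal F_k)\leqslant1/2$ on $\{Z_k<-M\gamma_k\}$.

The events $A_k$ increase to $A$, so Lévy's zero-one law gives $\mathbb P(A_k\mid\mathcal F_k)\to1$ almost surely on $A$. The assertion follows. $\square$

For a large integer $k_0$ put
$$\tau=\min\{k\geqslant k_0\mid x_k\notin U\ \text{ or }\ Z_k<-M\gamma_k\}. \tag{3.7}$$
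By Lemma 3.2, the events $\{\tau=\infty\}$ for large $k_0$ cover $A$ up to a null set. We may assume $\gamma_{k_0}\leqslant1/2$.

**Lemma 3.3.** *For $l\geqslant k_0$ we have $\sum_{k\geqslant l}\gamma_k\,\mathbb E[\|G_k\|^2;\tau>k]\leqslant Cl\gamma_l^2$.*

*Proof.* For $M'>0$ put $W_k=(Z_k+(M+M')\gamma_k)1_{\{\tau>k\}}$. On $\{\tau>k\}$ we have $W_k\geqslant M'\gamma_k$ and $W_{k+1}\leqslant(W_k+Y_k)^++Y_k'$. Since $(b+t)^+\leqslant b+t+t^2/(4b)$ for $b>0$, (3.4) yields
$$\mathbb EW_{k+1}\leqslant\mathbb EW_k-\beta'\gamma_k\,\mathbb E[\|G_k\|^2;\tau>k]+C\gamma_k^2,\qquad\beta'=\beta-C/M'. \tag{3.8}$$
Choose $M'$ so that $\beta'>0$ and $2c\mu'\beta'>1$. By (3.6),
$$\mathbb EW_{k+1}\leqslant(1-2\mu'\beta'\gamma_k)\,\mathbb EW_k+C\gamma_k^2 .$$
For large $k_0$ there is $\varepsilon>0$ with $1/k+\varepsilon\gamma_k\leqslant2\mu'\beta'\gamma_k\leqslant1$ for $k\geqslant k_0$. Moreover $\gamma_{k+1}\geqslant(1-1/k)\gamma_k$. Induction gives $\mathbb EW_k\leqslant D\gamma_k$ with $D=\max(C/\varepsilon,\mathbb EW_{k_0}/\gamma_{k_0})$. Now sum (3.8) over $k\geqslant l$ and use $\gamma_l+\sum_{k\geqslant l}\gamma_k^2\leqslant Cl\gamma_l^2$, which follows from (A3). $\square$

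Call an interval of indices a *block* if the sum of its steps lies in $[1,2]$. By (A3), for $m\geqslant k$,
$$\sum_{k\leqslant j<m}\gamma_j\geqslant c_k\log(m/k),\qquad\gamma_m\geqslant\gamma_k\,k/m . \tag{3.9}$$
Divide the indices $k\geqslant k_0$ into consecutive blocks. In the $i$-th block choose a deterministic index $j_i$ minimizing $\mathbb E[\|G_j\|^2;\tau>j]$. By (3.9), $j_{i+1}\leqslant Cj_i$, and the steps within a block are comparable. On $\{\tau=\infty\}$ put
$$q_i=\|x_{j_{i+1}}-x_{j_i}\|^2+\|G_{j_i}\|^2 .$$

**Lemma 3.4.** *Let $\alpha>2/3$. Then $x_k$ converges almost surely on $\{\tau=\infty\}$, and for $l\geqslant k_0$*
$$\mathbb E\Big[\sum_{j_i\geqslant l}\big(q_i/\gamma_l+\sqrt{q_i/\gamma_l}\,\big);\ \tau=\infty\Big]\leqslant Cc_l . \tag{3.10}$$

*Proof.* Put $\varepsilon_i=\mathbb E[\|G_{j_i}\|^2;\tau>j_i]+\gamma_{j_i}$ and $X_k=\|x_k-\hat x_{j_i}\|^2$. For $j_i\leqslant k<\tau$, (3.2) gives
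$$\mathbb E_kX_{k+1}\leqslant(1+C\gamma_k)X_k+\gamma_k\|G_{j_i}\|^2+C\gamma_k^2 .$$
Here $X_{j_i}=\eta^2\|G_{j_i}\|^2$, and the steps from $j_i$ to $j_{i+1}$ sum to at most $4$. By Gronwall's lemma, for every stopping time $T\in[j_i,j_{i+1}]$,
$$\mathbb E[X_{T\wedge\tau};\tau>j_i]\leqslant C\varepsilon_i . \tag{3.11}$$
In particular, $\mathbb E[q_i;\tau=\infty]\leqslant C\varepsilon_i$.

Lemma 3.3 and the choice of $j_i$ give $\sum_{j_i\geqslant l}\varepsilon_i\leqslant Cc_l\gamma_l$. At most $c_l+2\leqslant Cc_l$ of the $j_i$ lie in $[l,2l)$. By the Cauchy–Schwarz inequality, $\sum_{l\leqslant j_i<2l}\sqrt{\varepsilon_i}\leqslant Cl\gamma_l^{3/2}$. As $\alpha>2/3$, these bounds decrease geometrically along $l,2l,4l,\dots$. So $\sum_{j_i\geqslant l}\sqrt{\varepsilon_i}\leqslant Cc_l\sqrt{\gamma_l}$, and (3.10) follows.

By (3.10), $x_{j_i}$ converges almost surely on $\{\tau=\infty\}$. By (3.11),
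$$\mathbb P\Big(\tau=\infty,\ \max_{j_i\leqslant k\leqslant j_{i+1}}X_k>\delta\Big)\leqslant C\varepsilon_i/\delta\qquad\forall\delta>0 .$$
The Borel–Cantelli lemma gives the convergence of the whole sequence. $\square$

**Theorem 3.5.** *Let (A1)–(A3) hold with $\alpha>2/3$. Almost surely, if $(x_k)$ is bounded and each of its stationary cluster points is a Łojasiewicz point with a constant greater than $1/(2c)$, then $x_k$ converges to a stationary point.*

*Proof.* We let $B$, $\mu$ and $\eta$ range over countable families. Consider a run as in the statement, contained in $B$. By (3.5) it has a stationary cluster point. Its stationary cluster points form a compact set, so they have a common rational constant $\mu>1/(2c)$. Choose $\eta$ accordingly.

By (3.5), $e$ equals a constant $f^*$ on the cluster set, and $f^*$ is one of the countably many values of $f$ at Łojasiewicz points. Inequality (3.6) holds near the stationary cluster points. By continuity it also holds near any other cluster point, since there $e=f^*$ and $G\neq0$. Thus the run belongs to $A$ for an admissible $U$ which is the intersection of $R\cap B$ with a finite union of rational balls. There are countably many such choices, and Lemmas 3.2 and 3.4 apply to each. $\square$

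For smooth unconstrained problems, convergence of the iterates under a Łojasiewicz inequality is due to Tadić [23].

## 4. Convergence to local minima

Keep $B$, $\mu$ and $\eta$ fixed. Let $\overline x\in\operatorname{int}B$ be a Łojasiewicz point with constant $\mu$, and put $f^*=f(\overline x)$ and $U=R\cap B(\overline x,2r)$. We take $r$ so small that $U\subset B$, $U$ is admissible, $2r\leqslant r_0$ in Lemma 2.2, and (4.2) below holds. Let $\tau$ be given by (3.7).

For $x\in U$ and $z_1,\dots,z_N\in U$, put $z_0=x$ and define the *cost at time $k$* of this chain as
$$N+\frac1{\gamma_k}\sum_{i=1}^N\big(\|z_i-z_{i-1}\|^2+\|G(z_i)\|^2\big).$$
Given a constant $M_1$, let $S_k(\Gamma,H)$ be the set of all $x\in U$ from which there is a chain of cost less than $H$ with
$$f(z_N)<f^*-M_1\gamma_k,\qquad\|G(z_N)\|^2\leqslant\Gamma\gamma_k . \tag{4.1}$$

**Lemma 4.1.** *The constant $M_1$ can be chosen so that for every $\Gamma\geqslant1$ there is $C_\Gamma$ with the following property. For $k\geqslant k_0$ and $1\leqslant H\leqslant\Gamma c_k$,*
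$$\mathbb P\big(\tau\leqslant k\exp(6\Gamma)\mid\mathcal F_k\big)\geqslant\exp(-C_\Gamma H)\qquad\text{on }\{\tau>k,\ x_k\in S_k(\Gamma,H)\}.$$

*Proof.* We use a change of measure, as in lower bounds for large deviations [10]. Each chain serves a relatively open set of points $x$, so countably many chains serve all of $S_k(\Gamma,H)$. We may therefore fix one deterministic chain. All probabilities and expectations below are conditional on $\mathcal F_k$, and constants $C$ do not depend on $\Gamma$, $H$ or $M_1$.

Put $\gamma=\gamma_k$. Append $\lceil H\rceil$ copies of $z_N$ to the chain, so that it has $N'\leqslant3H$ points. Take consecutive blocks $[m_{i-1},m_i)$, $i=1,\dots,N'$, with $m_0=k$, and put $m=m_{N'}$. By (3.9), $m\leqslant k\exp(6\Gamma)$, and each block contains at most $2\exp(6\Gamma)/\gamma$ indices.

*The new measure.* Let $\tilde\xi_j=\xi_j1_{\{\|\xi_j\|\leqslant2\sigma_1^2/\sigma_0\}}$ and $\Sigma_j=\mathbb E_j\tilde\xi_j\tilde\xi_j^T$. For $j<\tau$, (A2) gives $\mathbb E_j|d^T\tilde\xi_j|\geqslant\sigma_0\|d\|/2$, so $\Sigma_j\succeq\frac14\sigma_0^2I$. Put $K_0=1+\frac12C_0(1+2\sigma_1)$. For $j<\tau$ in the $i$-th block let
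$$u_j=K_0(x_j-\hat z_i)-G(z_i),\qquad\Lambda_j=1+u_j^T\Sigma_j^{-1}(\tilde\xi_j-\mathbb E_j\tilde\xi_j).$$
For $j\geqslant\tau$ let $u_j=0$ and $\Lambda_j=1$. Since $G$ is Lipschitz and $G(\overline x)=0$, we have $\|u_j\|\leqslant Cr$ with $C$ independent of $r$. So for small $r$
$$|\Lambda_j-1|\leqslant C\|u_j\|\leqslant1/2 . \tag{4.2}$$
As $\mathbb E_j\Lambda_j=1$, the density $\prod_{k\leqslant j<m}\Lambda_j$ defines a probability measure $\mathbb Q$. For $j<\tau$,
$$\mathbb E_j^{\mathbb Q}\xi_j=u_j,\qquad\mathbb E_j^{\mathbb Q}\|\xi_j\|^2\leqslant\tfrac32\sigma_1^2,\qquad\mathbb E_j^{\mathbb Q}\log\Lambda_j\leqslant\mathbb E_j(\Lambda_j-1)^2\leqslant C\|u_j\|^2 . \tag{4.3}$$

*Under $\mathbb Q$ the iterates follow the chain.* By (3.2) and (4.3), for $j<\tau$ in the $i$-th block,
$$\mathbb E_j^{\mathbb Q}\|x_{j+1}-\hat z_i\|^2\leqslant(1-2\gamma_j)\|x_j-\hat z_i\|^2+C\gamma_j^2 .$$
Put $a_i=\mathbb E^{\mathbb Q}[\|x_{m_{i-1}}-\hat z_i\|^2;\tau>m_{i-1}]$. Then $\mathbb E^{\mathbb Q}[\|x_j-\hat z_i\|^2;\tau>j]$ is at most $a_i+C\gamma$ throughout the block, and at most $a_i/4+C\gamma$ for $j=m_i$. Therefore
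$$a_1\leqslant CH\gamma,\qquad a_{i+1}\leqslant\tfrac12a_i+C\gamma+8\|z_{i+1}-z_i\|^2 .$$
It follows that $\sum_ia_i\leqslant CH\gamma$ and $a_{N'}\leqslant2^{-H}a_N+C\gamma\leqslant C\gamma$. By Markov's inequality there is $C_1$ such that
$$\mathbb Q\big(\tau>m,\ \|x_m-\hat z_N\|^2>C_1\gamma\big)\leqslant1/2 .$$
Take $M_1=M+C_1/(2\eta)$. If $\|x_m-\hat z_N\|^2\leqslant C_1\gamma$, then
$$e(x_m)\leqslant f(z_N)+C_1\gamma/(2\eta)<f^*-M\gamma_m,$$
so $\tau\leqslant m$. Hence $\mathbb Q(\tau\leqslant m)\geqslant1/2$.

*Return to $\mathbb P$.* By (4.3) and (4.1), the relative entropy $\mathcal H=\mathbb E^{\mathbb Q}\sum_j\log\Lambda_j$ satisfies
$$\mathcal H\leqslant C\,\frac{\exp(6\Gamma)}\gamma\sum_{i=1}^{N'}\big(a_i+\gamma+\|G(z_i)\|^2\big)\leqslant C\,\Gamma\exp(6\Gamma)\,H .$$
Every event $D$ satisfies the entropy inequality $\mathbb Q(D)\log(1/\mathbb P(D))\leqslant\mathcal H+\log2$. So $\mathbb P(\tau\leqslant m)\geqslant\frac14\exp(-2\mathcal H)$. $\square$

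We can now prove the main result.

**Theorem 4.2.** *Let (A1)–(A3) hold with $\alpha>2/3$, and let $k\gamma_k=o(\log\log k)$. Almost surely, if $(x_k)$ is bounded and each of its stationary cluster points is a Łojasiewicz point with a constant greater than $1/(2c)$, then $x_k$ converges to a local minimum of problem (1.1).*

*Proof.* By Theorem 3.5, such a run converges to a Łojasiewicz point $x_\infty$ with a rational constant $\mu>1/(2c)$. Countably many of the open balls $\operatorname{int}B(\overline x,r)$ chosen above cover all such points. By Lemma 3.2 it suffices to show that, for each of them and each large $k_0$, the event
$$\Omega_0=\{\tau=\infty,\ \ x_k\to x_\infty\in B(\overline x,r),\ \ x_\infty\text{ is stationary and not a local minimum}\}$$
is null. Suppose that $\mathbb P(\Omega_0)>0$.

Let $l$ be one of the indices $j_i$, sufficiently large, and put $\gamma=\gamma_l$. On $\Omega_0$ we build a chain from the future of the run. Start with $z_0=x_l$. Going through the later terms $x_{j_i}$ in order, select a term whenever its distance from the last selected point is at least $\sqrt\gamma$. At most $\sum_{j_i\geqslant l}\sqrt{q_i/\gamma}$ terms are selected. A selected term $x_{j_i}$ contributes at most $3+(2q_{i-1}+q_i)/\gamma$ to the cost. The last point obtained is within $\sqrt\gamma$ of $x_\infty$.

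We have $f(x_\infty)=f^*$, and $x_\infty$ is not a local minimum. Lemma 2.2 (ii) gives $z\in U$ with
$$\|z-x_\infty\|^2=2(M_1+1)\gamma/\mu,\qquad f(z)<f^*-M_1\gamma .$$
Since $G(x_\infty)=0$, we also have $\|G(z)\|^2\leqslant C\gamma$. Append $z$ to the chain. The total cost is at most
$$C+C\sum_{j_i\geqslant l}\big(q_i/\gamma+\sqrt{q_i/\gamma}\,\big).$$
By (3.10) and Markov's inequality there is $\Gamma\geqslant\max(1,1/c_1)$, independent of $l$, such that
$$\mathbb P\big(\tau>l,\ x_l\in S_l(\Gamma,\Gamma c_l)\big)\geqslant\tfrac12\mathbb P(\Omega_0).$$
The future was used only to show that $x_l$ lies in a deterministic set, so this event belongs to $\mathcal F_l$. Lemma 4.1 gives
$$\mathbb P\big(l<\tau\leqslant l\exp(6\Gamma)\big)\geqslant\tfrac12\mathbb P(\Omega_0)\exp(-C_\Gamma\Gamma c_l). \tag{4.4}$$

Since $j_{i+1}\leqslant Cj_i$, we can choose $l_1<l_2<\cdots$ among the $j_i$ with $l_s\exp(6\Gamma)\leqslant l_{s+1}\leqslant C'l_s$. The events in (4.4) for $l=l_s$ are disjoint. On the other hand, $\log l_s=O(s)$, so $c_{l_s}=o(\log s)$, and the right sides of (4.4) have an infinite sum. This is a contradiction. $\square$

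If $c=\infty$, the Łojasiewicz constants are unrestricted and need not be known. One such choice of steps, with $\alpha=3/4$, is
$$\gamma_k=k^{-1}\sqrt{\log\log(k+15)} . \tag{4.5}$$
For the problems of [16] we obtain at once:

**Corollary 4.3.** *Let $f,g_j,h_i\in C^{1,1}$, let the set (1.2) be compact, and let the Mangasarian–Fromovitz qualification hold on it. Suppose that every Kuhn–Tucker point is a Łojasiewicz point. Under (A2), the method (1.3) with the steps (4.5) converges almost surely to a local minimum.*

In the piecewise quadratic case, (1.4) is automatic (cf. [14]).

**Corollary 4.4.** *Let $R$ be a convex polytope and let $f$ be quadratic. More generally, let $f$ be weakly convex and quadratic on each of finitely many convex polytopes whose union is $R$. Under (A2), the method (1.3) converges almost surely to a local minimum, both for the steps (4.5) and for $\gamma_k=c/k$ with $c$ sufficiently large.*

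*Proof.* For each face $F$ of each piece, let $f_F$ be the quadratic function on the affine hull of $F$ which agrees with $f$ on $F$, and let $Q_F$ be its Hessian. Let $\mu>0$ be a lower bound for the moduli of all nonzero eigenvalues of all $Q_F$.

Let $\overline x$ be stationary. Every $x\in R$ near $\overline x$ lies in the relative interior of a face $F$ containing $\overline x$. By (A1), the projection of any $v\in\partial_Rf(x)$ onto the direction space of $F$ equals $\nabla f_F(x)$. If $\nabla f_F(\overline x)\neq0$, then $\|v\|$ is bounded away from zero, and (1.4) holds for such $x$ close to $\overline x$. Otherwise, with $d=x-\overline x$,
$$\|v\|^2\geqslant\|Q_Fd\|^2\geqslant\mu|d^TQ_Fd|=2\mu|f(x)-f(\overline x)| .$$
So Theorem 4.2 applies whenever $c>1/(2\mu)$. $\square$

**Remark 4.5.** The statement is asymptotic. Finding a local minimum of a quadratic function on a polytope is NP-hard [1], and we claim no polynomial bound. The set of local minima need not be closed. For $f(s,t)=st-t^2$ on $[0,1]^2$, the points $(s,0)$ with $s>0$ are local minima and the origin is not. Corollary 4.4 excludes such limits too.

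For larger steps, such as $\gamma_k=k^{-\alpha}$ with $1/2<\alpha<1$, the following remains true.

**Theorem 4.6.** *Let (A1)–(A3) hold. Almost surely, if $x_k$ converges to a Łojasiewicz point with a constant greater than $1/(2c)$, then the limit lies in the closure of the set of local minima. In particular, it is a local minimum if it is an isolated stationary point.*

*Proof.* As before, it suffices to consider a set $U$ containing no local minimum, and to show that $\Omega_0=\{\tau=\infty,\ \lim x_k\in\operatorname{int}B(\overline x,r)\}$ is null. Suppose it is not.

By Lemma 3.3, every interval $[l,2l)$ with $l\geqslant k_0$ contains an index $k$ with $\mathbb E[\|G_k\|^2;\tau>k]\leqslant C\gamma_k$. For large such $k$, with probability at least $\mathbb P(\Omega_0)/2$, we have $\tau>k$, $x_k\in B(\overline x,r)$ and $\|G_k\|^2\leqslant C\gamma_k$. On this event $f(\hat x_k)\leqslant f^*+C\gamma_k$, by (3.6).

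Lemma 2.2 (i) gives $y\in U$ with $f(y)\leqslant f^*$ and $\|y-x_k\|^2\leqslant C\gamma_k$. Since $y$ is not a local minimum, Lemma 2.2 (ii) gives $z\in U$ with $f(z)<f^*-M_1\gamma_k$ and $\|z-x_k\|^2\leqslant C\gamma_k$. Then also $\|G(z)\|^2\leqslant C\gamma_k$. So $x_k\in S_k(\Gamma,H)$ with $\Gamma$ and $H\leqslant\Gamma c_1$ independent of $k$. By Lemma 4.1, $\mathbb P(k<\tau<\infty)$ is bounded away from zero for infinitely many $k$, which is impossible. $\square$

## 5. Sharpness of the conditions on the steps

Example 1.1 shows that the bound $1/(2c)$ cannot be lowered. We leave open the case $2c\mu=1$. We now show that $o(\log\log k)$ cannot be replaced by $O(\log\log k)$.

**Theorem 5.1.** *Let (A3) hold and let $\liminf k\gamma_k/\log\log k>0$. Then there is $f\in C^{1,1}(E_3)$ for which $0$ is a Łojasiewicz point and not a local minimum, with the following property. For $R=E_3$, a suitable $x_1$, and a bounded noise satisfying (A2) whose conditional law depends on $k$ and $x_k$, we have $\mathbb P(x_k\to0)>0$.*

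*Proof.* The local minima will form a thin helix ending at $0$. Correlations of the noise produce a drift along the helix, which we use to guide the iterates. Let $\varepsilon>0$ be small and $\theta=\varepsilon^{3/2}$. In this proof, constants $C$ and the constants in $O(\cdot)$ are absolute.

*The function.* Write points as $(t,y)\in E_1\times E_2$. For small $t>0$ put
$$\ell(t)=\frac{\theta t}{8\log\log(1/t)},\qquad\psi'=\frac1\ell,\qquad\omega(t)=\varepsilon\int_0^t(\cos\psi,\sin\psi).$$
Then $0<\ell'\leqslant1$ and $|\ell\ell''|\leqslant1$. Integration by parts gives $\|\omega\|\leqslant2\varepsilon\ell$. Moreover,
$$\|\omega'\|=\varepsilon,\qquad\|\omega''\|=\varepsilon/\ell,\qquad\omega'\cdot\omega''=0,\qquad\|\omega^{(i)}\|\leqslant C\varepsilon\ell^{1-i}\quad(i=3,4).$$
Fix a smooth $\chi\colon E_2\to[0,1]$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Put $W=y-\chi(\varepsilon y/\ell)\,\omega$ and
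$$F=\tfrac12\|W\|^2\quad(t>0),\qquad F=\tfrac12(\|y\|^2-t^2)\quad(t\leqslant0).$$
We have $\partial_tW=O(\varepsilon)$ and $D_yW=I+O(\varepsilon^2)$. The second derivatives of $W$ are $O(\varepsilon/\ell)$ and vanish for $\|y\|>2\ell/\varepsilon$. So $\nabla^2F$ is bounded for $t\neq0$, and $\nabla F$ is continuous across $t=0$. Thus $F$ is $C^{1,1}$ near $0$, and $\|\nabla F\|^2\geqslant|F|$ there.

Let $f$ be a compactly supported $C^{1,1}$ function equal to $NF$ near $0$, where $N$ is chosen below. Then $0$ is a Łojasiewicz point. It is not a local minimum, since $\partial_*^2f(0)(d,d)=\{-N\}$ for $d=(-1,0,0)$.

For $t>0$ put
$$w=y-\omega,\qquad s=(1+\varepsilon^2)t+\omega'\cdot w,\qquad q=\tfrac12\|w\|^2 .$$
Then $\nabla s=(1+\omega''\cdot w,\ \omega')$ and $\nabla q=(-\omega'\cdot w,\ w)$. We claim that
$$|\nabla s\cdot\nabla F|\leqslant C\varepsilon^2\|w\|^2/\ell,\qquad\nabla q\cdot\nabla F\geqslant\tfrac12\|w\|^2,\qquad\|\nabla F\|\leqslant2\|w\|. \tag{5.1}$$
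For $\|y\|\leqslant\ell/\varepsilon$ we have $\nabla F=\nabla q$ and $\nabla s\cdot\nabla q=-(\omega'\cdot w)(\omega''\cdot w)$. Otherwise $\ell\leqslant2\varepsilon\|w\|$ and $\nabla F=(O(\varepsilon\|w\|),\ w+O(\varepsilon^2\|w\|))$. In both cases (5.1) follows.

*The noise.* For large $k$ put
$$b_k=\log\log k,\qquad\delta_k=\theta^{-1}\sqrt{b_k/k},\qquad\ell_k=\gamma_k/\delta_k,\qquad a_k=8b_k\ell_k/\theta=8\gamma_k\sqrt{kb_k}.$$
By (A3), $a_k$ lies between two negative powers of $k$, and $\ell_{k+1}/\ell_k=1+O(1/k)$. Define functions of $(t,y)$ by
$$T_k=\theta(s-a_k)/\ell_k,\qquad\Phi_k^\pm=\pm T_k+\theta^2q/\ell_k^2,\qquad V_k=\exp\Phi_k^++\exp\Phi_k^- .$$
Let $\zeta_k$ be independent vectors, uniform on $\{-1,1\}^3$. For $k\geqslant k_0$ and $x_k=(t,y)$ with $t>0$ small, put
$$\xi_k=\zeta_k-\varsigma\,\zeta_{k,1}\,\big(0,\ \omega''(t)/\|\omega''(t)\|\big),$$
where $\varsigma\in\{-1,1\}$ is the sign of $T_k(x_k)$. In all other cases put $\xi_k=\zeta_k$. Then $\xi_k$ is the image of $\zeta_k$ under a matrix which, like its inverse, has norm at most $2$. So (A2) holds. The Hessian of $s$ has the blocks $s_{tt}=\omega'''\cdot w$, $s_{ty}=\omega''$ and $s_{yy}=0$. Hence
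$$\tfrac12\mathbb E_k\,\xi_k^T\nabla^2s\,\xi_k=-\varsigma\varepsilon/\ell+O(\varepsilon\|w\|/\ell^2). \tag{5.2}$$

*One step.* Let $k$ be large and suppose that $V_k(x_k)\leqslant(\log k)^2$. Put $r=\|w\|/\ell_k$. Then $|s-a_k|\leqslant a_k/4$ and $\theta^2r^2\leqslant4b_k$. Consequently
$$\|w\|=o(a_k),\qquad a_k/2\leqslant t\leqslant2a_k,\qquad\ell_k/3\leqslant\ell(t)\leqslant3\ell_k . \tag{5.3}$$
From (5.1), (5.2), $\|\nabla^2q\|\leqslant C(1+\varepsilon r)$ and $\varepsilon r\leqslant\theta+r^2$ we obtain, for small $\varepsilon$,
$$\nabla\Phi_k^\pm\cdot\nabla F\geqslant\tfrac14\theta^2r^2,\qquad\ell_k^2\|\nabla\Phi_k^\pm\|^2\leqslant C\theta^2(1+r^2),$$
$$\tfrac12\ell_k^2\,\mathbb E_k\,\xi_k^T\nabla^2\Phi_k^\pm\,\xi_k\leqslant\theta\big(\mp\varsigma\varepsilon\ell_k/\ell+C\theta+Cr^2\big).$$
The step $x_{k+1}-x_k$ has length $O(\delta_k\ell_k)$, so $t$ remains positive. At $x_{k+1}$ we have $|\Phi_{k+1}^\pm-\Phi_k^\pm|\leqslant Cb_k/k=C\theta^2\delta_k^2$.

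In the variables $(t,y)/\ell_k$, the derivatives of $\Phi_k^\pm$ of order at most three are bounded along the step by a power of $b_k$. Both $\delta_k$ and $\|w\|$ are bounded by a negative power of $k$. So in Taylor's formula for $\exp\Phi_k^\pm$, the remainder and the second order terms containing $N\nabla F$ have relative size $o(\delta_k^2)$. We arrive at
$$\mathbb E_k\exp\big(\Phi_{k+1}^\pm(x_{k+1})-\Phi_k^\pm(x_k)\big)\leqslant1-\tfrac14N\gamma_k\theta^2r^2+\theta\delta_k^2\big(\mp\varsigma\varepsilon\ell_k/\ell+C\theta+Cr^2\big).$$
By the hypothesis on the steps, we can choose $N$ so that $N\gamma_k\theta/4\geqslant(C+1)\delta_k^2$ for all large $k$. Combining the inequalities for the two signs gives
$$\mathbb E_kV_{k+1}(x_{k+1})\leqslant V_k(x_k)\Big(1+\theta\delta_k^2\big[-\tfrac\varepsilon3\tanh|T_k|+C\varepsilon^{3/2}-r^2\big]\Big).$$
For small $\varepsilon$ the square bracket is negative unless $\tanh|T_k|\leqslant1/2$ and $r\leqslant1$, and in that case $V_k(x_k)\leqslant3$. Hence
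$$\mathbb E_kV_{k+1}(x_{k+1})\leqslant V_k(x_k)+\delta_k^2 . \tag{5.4}$$

*Conclusion.* Suppose that $x_{k_0}$ is the point with $w=0$ and $s=a_{k_0}$, so that $V_{k_0}(x_{k_0})=2$. By (5.4),
$$\frac{V_k(x_k)}{(\log k)^2}+\sum_{j\geqslant k}\frac{\delta_j^2}{(\log j)^2},$$
stopped when $V_k(x_k)>(\log k)^2$, is a nonnegative supermartingale. The series converges, so the initial value is less than $1/2$ for large $k_0$. Hence with probability at least $1/2$ the process is never stopped, and then $x_k\to0$ by (5.3).

Finally, $\nabla f$ is bounded and continuous, so each map $x\mapsto x-\gamma_k\nabla f(x)$ is surjective by Brouwer's theorem. We can therefore choose $x_1$ so that the required point $x_{k_0}$ is reached for one fixed choice of $\zeta_1,\dots,\zeta_{k_0-1}$. This choice has positive probability. $\square$
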